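# Semijoin Plans Under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An acyclic conjunctive query (CQ) can be evaluated with semijoins, so that every intermediate result has linear size. Barceló, Gottlob and Pieris studied when tuple-generating dependencies (tgds) make a CQ equivalent to an acyclic one. But a plan with linear intermediate results may also use difference. We ask whether this matters. Given a Boolean CQ and a set of tgds, both without constants, is the CQ equivalent to an expression of the semijoin algebra with difference, over all finite and infinite instances that satisfy the tgds?

The three main classes of tgds give three different answers. Under *guarded* tgds, such a plan exists exactly when the query is semantically acyclic. Under *sticky* tgds of unbounded arity, plans exist for queries of arbitrarily large semantic generalized hypertree width. We characterize the queries that have a plan under sticky tgds by a one-player game on tree decompositions, and conclude that the problem is decidable. Under *non-recursive* tgds it is undecidable, even for one fixed query and predicates of arity at most three, and also over finite databases. Arity three is optimal: for sticky or non-recursive tgds over unary and binary predicates, only semantically acyclic queries have plans.

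## 1. Introduction

Acyclic conjunctive queries (CQs) are easy to evaluate because their joins can be replaced by semijoins [20]. Barceló, Gottlob and Pieris [7] observed that integrity constraints extend this benefit to many cyclic queries. They call a CQ *semantically acyclic* under a set $\Sigma$ of constraints if it is equivalent to an acyclic CQ over the models of $\Sigma$. They give decision procedures for guarded, non-recursive and sticky sets of tuple-generating dependencies (tgds). With Figueira, they extended the theory to bounded generalized hypertree width [6].

In this line of work the reformulation is always a CQ. An optimizer has no reason to impose that restriction, since a difference costs no more than a semijoin. The *semijoin algebra* has selection, projection, union, difference and equi-semijoins. It expresses exactly the relational algebra queries that can be computed with intermediate results of linear size [17], and it corresponds to the guarded fragment GF of first-order logic [16]. We therefore call a GF sentence that is equivalent to $q$ over the models of $\Sigma$ a *semijoin plan*, or simply a *plan*, for $q$ under $\Sigma$. For a class $\mathbb C$ of sets of tgds, we consider:

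> **PROBLEM:** $\mathsf{Plan}(\mathbb C)$
> **INPUT:** A Boolean CQ $q$ and a finite set $\Sigma\in\mathbb C$, both without constants.
> **QUESTION:** Does $q$ have a semijoin plan under $\Sigma$?

Two questions arise.

*Relationship to semantic acyclicity:* Can difference remove a cycle that no conjunctive reformulation removes? If so, how cyclic can the query be?

*Decidability:* Is $\mathsf{Plan}(\mathbb C)$ decidable for the classes studied in [7]?

**Plans without constraints.** If $\Sigma=\varnothing$, difference does not help. A GF sentence that holds in $q$ also holds in the acyclic unravelling of $q$, so a CQ with a plan is equivalent to an acyclic CQ. This is the treeification argument of [5]; see also [3, Fact 2.3].

**What constraints change.** The argument breaks down even for tgds that only materialize cross products.

**Example 1.** Let $q_5$ be the pentagon
$$\exists x_1\dots x_5\ \bigwedge_{i=1}^5 \big(P_i(x_i)\wedge E(x_i,x_{i+1})\big),\qquad x_6=x_1 .$$
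Let $\Sigma_5$ consist of the tgds
$$P_i(x),P_j(y),P_l(z)\to \mathit{Prod}_{ijl}(x,y,z),\qquad ijl\in\{123,134,124,125,245\}.$$
No triangulation of the pentagon uses only these triples, and we shall see that $q_5$ is not semantically acyclic under $\Sigma_5$. Let each $x_i$ range over $P_i$, and put
$$\begin{aligned}
\lambda(x_1,x_4)&=\exists x_3\big(E(x_3,x_4)\wedge\exists x_2\,(E(x_1,x_2)\wedge E(x_2,x_3))\big),\\
\rho(x_2,x_4)&=\exists x_5\big(E(x_4,x_5)\wedge\exists x_1\,(E(x_5,x_1)\wedge E(x_1,x_2))\big).
\end{aligned}$$
These two paths overlap in the edge $x_1x_2$. The query $q_5$ is equivalent to
$$\exists x_2x_4\,\big(\rho(x_2,x_4)\wedge\forall x_1\,(E(x_1,x_2)\to\lambda(x_1,x_4))\big).$$
Every quantifier here can be guarded by one of the five products. Hence $q_5$ has a plan under $\Sigma_5$. ∎

**Contributions.** We answer both questions for all three classes.

*Guarded tgds:* A CQ has a plan iff it is semantically acyclic (Theorem 2).

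*Sticky tgds:* For every $k$ there is a CQ that has a plan under cross-product tgds, but is equivalent to no CQ of generalized hypertree width at most $k$ (Theorem 5). The arity of the products grows with $k$. Our main positive result is an exact characterization of the queries that have plans under sticky tgds (Theorem 9). It uses a one-player game in which the bags of a tree decomposition are split and merged. It follows that the problem is decidable.

*Non-recursive tgds:* The problem is undecidable, already for the query $q_5$ and predicates of arity at most three (Theorem 13). Thus sticky and non-recursive tgds, which [7] handles by a single criterion, behave very differently here.

*Further results:* Under sticky or non-recursive tgds over predicates of arity at most $r$, a CQ with a plan is equivalent to a CQ of treewidth less than $r$ (Theorem 14). So the arities in Theorems 5 and 13 are needed. Decidability for sticky tgds extends to unions of CQs and to rewritings over projection-free views (Section 7).

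**Related work.** The closest work is by Carmeli, Lutz and Przybyłko [10]. They give a CQ that can be evaluated in linear time under a set of full tgds without being semantically acyclic. That set is neither sticky nor non-recursive. They also prove conditional linear-time dichotomies, for instance for non-recursive tgds with binary heads. Our Lemma 7 refines their tagging and flooding construction, which they too apply to minimized queries.

The universal quantifier in Example 1 is borrowed from query determinacy, where it rewrites a path of length five using paths of lengths three and four [1, 18]. The idea of building two instances by copying back and forth also comes from that area [13, 18]. Without negation, evaluation over materialized views is governed by tree projections [15], which our game extends. Definability in GF is decidable within guarded negation logics [8], but those logics do not express cross products.

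**Finite vs. infinite databases.** As in [7], equivalence refers to all instances, finite or infinite. Theorems 2, 5 and 13 also hold if only finite databases are considered. Theorems 9 and 14 and Section 7 use infinite counterexamples, and we do not claim them for plans that are correct on finite databases only.

**Organization.** Section 2 fixes notation. Section 3 compares plans with acyclic reformulations. Section 4 introduces the game. Sections 5 and 6 treat sticky and non-recursive tgds. Section 7 gives extensions and Section 8 concludes. Three proofs are in the appendix.

## 2. Preliminaries

**Queries and tgds.** Schemas are finite, and an instance is a possibly infinite set of atoms. CQs and tgds have no constants. CQs are Boolean unless free variables are named, and we identify a CQ with its set of atoms. We write $p\to I$ if there is a homomorphism from $p$ to $I$. Containment and equivalence over the models of $\Sigma$ are written $\subseteq_\Sigma$ and $\equiv_\Sigma$. We also read $p\subseteq_\Sigma q$ as "$p$ entails $q$".

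The instance $\mathit{chase}(p,\Sigma)$ is the result of a fair chase sequence that starts from $p$. Its elements are the variables of $p$ and the *nulls* created by chase steps. It is a model of $\Sigma$, and $p\subseteq_\Sigma q$ iff $q\to\mathit{chase}(p,\Sigma)$.

A set of atoms is *acyclic* if it has a join tree. A CQ has *generalized hypertree width* at most $k$ if it has a tree decomposition in which every bag is covered by $k$ atoms.

**Classes of tgds.** We consider the following classes.

- $\Sigma$ is *guarded* ($\mathbb G$) if the body of each tgd has an atom that contains all body variables.
- $\Sigma$ is *non-recursive* ($\mathbb{NR}$) if the predicates can be assigned levels so that, in each tgd, every head predicate is higher than every body predicate.
- $\Sigma$ is *sticky* ($\mathbb S$) if some positions of predicates can be declared *immortal* so that the following holds. A variable that is repeated in a body, or occurs there at an immortal position, occurs at an immortal position of every head atom. The other positions are *mortal*.

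This formulation of stickiness follows [12]. The marking procedure of [9] admits a few more sets when head atoms repeat variables. Section 7.2 covers those.

**Guarded logic.** GF is built from atoms and equalities by Boolean connectives and quantification $\exists\bar y\,(\alpha\wedge\psi)$, where the relational atom $\alpha$ contains $\bar y$ and all free variables of $\psi$. Every acyclic CQ is expressible in GF [14].

A set or tuple of elements is *guarded* if it is empty or contained in an atom. A *guarded bisimulation* between $M$ and $N$ is a nonempty set of partial isomorphisms between guarded sets, closed under restriction. Within the set, each map must extend to any guarded superset of its domain, and to any guarded superset of its range.

We use three facts from [2]:

- Bisimilar instances satisfy the same GF sentences.
- The converse holds for $\omega$-saturated instances.
- Every instance $M$ has an *unravelling*: an acyclic instance that is bisimilar to $M$ and maps homomorphically to $M$.

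The first two facts and compactness give the usual criterion.

**Lemma 1.** *A CQ, or a union of CQs, has a plan under $\Sigma$ iff any two guarded-bisimilar models of $\Sigma$ agree on it.*

## 3. Plans vs. Semantic Acyclicity

### 3.1 Guardedness

**Theorem 2.** *Let $\Sigma$ be guarded. A CQ has a plan under $\Sigma$ iff it is semantically acyclic under $\Sigma$.*

For single-atom heads this is just the unravelling argument. Heads with several atoms may contain cycles and need one more step.

*Proof.* One direction is immediate. For the other, replace each tgd $\tau:\phi\to\exists\bar z\,\psi(\bar x,\bar z)$ by $\phi\to\exists\bar z\,\mathit{Aux}_\tau(\bar x,\bar z)$ and the tgds $\mathit{Aux}_\tau(\bar x,\bar z)\to\alpha$, for $\alpha\in\psi$. The resulting set $\Sigma'$ is guarded and expressible in GF. The models of $\Sigma$ are the reducts of the models of $\Sigma'$.

Suppose that $q$ has a plan. The unravelling of $\mathit{chase}(q,\Sigma')$ satisfies $\Sigma'$ and the plan, and hence $q$. So there is a finite acyclic $p$ with $q\to p\to I_n$, where $q=I_0,I_1,\dots$ are the stages of the chase. We show how to pass from $I_n=I_{n-1}\cup\{\beta\}$, with $\beta\notin I_{n-1}$, to $I_{n-1}$.

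In a join tree of $p$, take each maximal connected set of nodes mapped to $\beta$. Identify those of its variables that have the same image, and contract it to one node, which is now a copy of $\beta$. A variable mapped to a null created with $\beta$ then occurs in a single node.

Replace each contracted node by a copy of the instantiated body that produced $\beta$. Use the variables of the node for elements of $\beta$, and fresh variables for the other elements. Put the guard at the node and attach the other body atoms as leaves. The new query is acyclic, maps to $I_{n-1}$, and entails $p$ under $\Sigma'$.

We end with an acyclic $p_0\to q$, necessarily over the original schema, that entails $q$. Thus $p_0\equiv_\Sigma q$. ∎

Guarded tgds, CQs and GF sentences are all expressible in the guarded negation fragment, which has the finite model property [4]. So Theorem 2 also holds over finite databases.

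### 3.2 Cross Products

Let $G$ be a graph with arbitrarily oriented edges. Let $\mathcal F$ be a family of vertex sets such that every vertex and every edge lies in a member of $\mathcal F$. The query $q_G$ has an atom $P_x(x)$ for each vertex $x$ and an atom $E(x,y)$ for each edge. The set $\Sigma_{\mathcal F}$ has, for each $F=\{x_1,\dots,x_m\}\in\mathcal F$, the tgd
$$P_{x_1}(x_1),\dots,P_{x_m}(x_m)\to\mathit{Prod}_F(x_1,\dots,x_m).$$
These *cross-product tgds* are full, sticky and non-recursive.

Consider sentences whose variables are vertices of $G$, with $x$ ranging over $P_x$. Call such a sentence *$\mathcal F$-bounded* if, in each subformula $\exists\bar x\,\psi$ or $\forall\bar x\,\psi$, some $F\in\mathcal F$ contains $\bar x$ and the free variables of $\psi$.

If $q_G$ is equivalent to an $\mathcal F$-bounded sentence, then it has a plan under $\Sigma_{\mathcal F}$. Indeed, we first assert that every $P_x$ is nonempty. We then write $\exists\bar x\,\psi$ as
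$$\exists\bar y\,\Big(\mathit{Prod}_F(F)\wedge\bigwedge_{y\in\bar y}P_y(y)\wedge\psi\Big),$$
where $\bar y$ lists the members of $F$ that are not free in $\exists\bar x\,\psi$. Universal quantifiers are treated dually.

Our plans rest on one equivalence. If $\bar b$ is not free in $Y$ and $\bar a$ is not free in $Z$, then
$$\exists\bar a\bar b\,(Y\wedge\mu\wedge Z)\ \equiv\ \exists\bar a\,\Big(\exists\bar b\,(\mu\wedge Z)\ \wedge\ \forall\bar b\,\big(\mu\to\exists\bar a\,(Y\wedge\mu)\big)\Big).\tag{1}$$
From left to right, keep the same $\bar a$ throughout. From right to left, apply the universal conjunct to the $\bar b$ supplied by the first conjunct.

**Proposition 3.** *The query $q_5$ has a plan $\varphi_5$ under $\Sigma_5$, but is not semantically acyclic under $\Sigma_5$.*

The proof uses a lemma that we need again in Section 6. Let $M_5=\mathit{chase}(q_5,\Sigma_5)$, which is the pentagon with five product atoms.

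**Lemma 4.** *There is a finite instance $N_5$ that is guarded bisimilar to $M_5$ and does not satisfy $q_5$.*

*Proof.* Take elements $1_i,2_i$ for $i\in\{a,b,c\}$, and elements $3_\pi,4_\pi,5_\pi$ for each ordering $\pi=(i,j,l)$ of $\{a,b,c\}$. For each such $\pi$ consider the triples
$$(1_i,2_l,3_\pi),\quad(1_i,3_\pi,4_\pi),\quad(1_i,2_j,4_\pi),\quad(1_l,2_j,5_\pi),\quad(2_j,4_\pi,5_\pi).$$
On each triple, put a copy of the atoms that $M_5$ has on the corresponding variables. Call $123$, $134$, $124$, $125$, $245$ the types of these triples.

By inspection, every subset of a triple extends to a triple of each type that contains its numbers. So the restrictions of the projection $N_5\to M_5$ to guarded sets form a guarded bisimulation. A pentagon through $4_\pi$ must use $3_\pi,5_\pi,2_l$ and $1_l$, but $E(1_l,2_l)$ is absent. ∎

*Proof of Proposition 3.* The sentence in Example 1 is (1) with $\bar a=x_2$, $\bar b=x_1$ and $\mu=E(x_1,x_2)$, with $x_4$ quantified outside. This gives the plan.

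An acyclic CQ equivalent to $q_5$ would hold in $M_5$, hence in $N_5$, and hence in the chase of $N_5$. But this chase adds only product atoms, so it does not satisfy $q_5$. ∎

Nesting (1) makes the gap as large as we like.

**Theorem 5.** *For every $k\ge1$ there are a set $\Sigma$ of cross-product tgds and a CQ that has a plan under $\Sigma$, but is not equivalent under $\Sigma$ to any CQ of generalized hypertree width at most $k$.*

The query is a subdivided hypercube. The proof is in the appendix.

## 4. The Absorption Game

We now introduce a game, together with a semantic criterion under which winning the game is necessary for having a plan.

A *presentation* of $q$ under $\Sigma$ is a pair $(p,K)$ such that $p\equiv_\Sigma q$, $K$ is a set of variables of $p$, and every variable outside $K$ occurs exactly once in $p$. Its *graph* $G$ has vertex set $K$, with an edge between distinct variables that share an atom. A *trace* is the set of elements of $K$ in some atom of $\mathit{chase}(p,\Sigma)$. A set is *small* if it is contained in a trace.

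**Definition 1 (Absorption game).** A *position* is a finite tree decomposition of $G$ whose nodes are white or black, and in which adjacent bags have a small intersection. There are two moves.

- *Refine:* pass to any position in which each bag is contained in some old bag. Unless the new bag is small, it must have the colour of that old bag.
- *Absorb:* contract an edge $tt'$ of the tree, where the bag of $t'$ is small. The new node has the union of the two bags and the colour of $t$.

The game starts with a single white node with bag $K$. It is *won* on reaching a single black node with bag $K$. ∎

If $G$ has a tree decomposition with small bags, we win by refining to it, in black, and absorbing. But a bag that is not small can be split differently from how it was assembled, and this gives more power.

**Example 2.** The following play wins on the pentagon. Black bags are in bold.
$$12345\ \Rightarrow\ \mathbf{123},\mathbf{134},145\ \Rightarrow\ \mathbf{1234},145\ \Rightarrow\ \mathbf{234},124,145$$
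$$\Rightarrow\ \mathbf{234},1245\ \Rightarrow\ \mathbf{234},245,125\ \Rightarrow\ \mathbf{2345},125\ \Rightarrow\ \mathbf{12345}.\qquad∎$$

A presentation may contain cycles that the constraints make redundant. To exclude this, we record in the chase which pairs of elements are inherited together from $p$.

An *annotated atom* is an atom with a set of pairs of its positions, called *linked* pairs. The *annotated chase* starts from $p$, with all pairs linked in each atom. A *match* of a set of atoms is a homomorphism together with a choice of an available annotation for the image of each atom. Two variables are *linked* in the match if they occupy a linked pair of positions in some atom.

A step takes a match of the body of a tgd and adds the head, with fresh nulls. Two positions of a head atom are linked iff they hold linked variables. We run this process fairly. Erasing the annotations gives a chase of $p$, which we call $C$.

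**Definition 2 (Rigidity).** A presentation $(p,K)$ is *rigid* if every match $h$ of $p$ in its annotated chase permutes $K$, and every edge of $G$ is the image under $h$ of a linked pair of variables from $K$. ∎

**Proposition 6.** *Let $(p,K)$ be a rigid presentation of $q$ whose game cannot be won. Then there are guarded-bisimilar models $M,N$ of $\Sigma$ such that $M\models q$, $N\not\models q$ and $N\to C$. In particular, $q$ has no plan.*

The rest of this section proves the proposition. A *$K$-graph* is a graph in which each vertex has a *sort* from $K$. A *copy of $G$* in a $K$-graph is a homomorphism from $G$ that sends each $v$ to a vertex of sort $v$.

**From graphs to models.** For a $K$-graph $H$, we define an instance $D(H)$ over the vertices of $H$ and the elements of $C$ outside $K$. Let $\pi$ send each vertex to its sort and fix the other elements. An atom $R(\bar b)$ belongs to $D(H)$ if $R(\pi\bar b)\in C$ has an annotation with the following property: whenever $i,j$ are linked and $\pi(b_i)\pi(b_j)$ is an edge of $G$, the pair $b_ib_j$ is an edge of $H$. Clearly $D(H)\to C$.

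**Lemma 7.** *$D(H)$ is a model of $\Sigma$. If $(p,K)$ is rigid, then $D(H)\models p$ iff $H$ contains a copy of $G$.*

*Proof.* Let $g$ map the body of a tgd into $D(H)$. Then $\pi g$, with the witnessing annotations, is a match in the annotated chase. Extend $g$ by the nulls created for this match. Linked head positions hold variables that are linked in the body, so the required edges of $H$ are present. Hence the head atoms belong to $D(H)$.

A copy of $G$, extended by the identity, maps $p$ into $D(H)$. Conversely, let $g:p\to D(H)$. Then $h=\pi g$ is a match, so it permutes $K$. By rigidity, $g\circ(h|_K)^{-1}$ is a copy of $G$. ∎

**A generic pair of graphs.** We build $K$-graphs $H_0,H_1$ and a set $\mathcal Z$ of finite sort-preserving partial isomorphisms between them. Initially $H_0=G$, $H_1$ is empty, and $\mathcal Z=\{\varnothing\}$.

A step picks $z\in\mathcal Z$ and a vertex $m$ of either graph that does not occur in $z$, such that the sorts in $z$ together with that of $m$ form a small set. It *creates* a vertex $n$ of the same sort in the other graph. The neighbours given to $n$ are the $z$-partners of those neighbours of $m$ that occur in $z$. Let $z_n$ be $z$ extended by pairing $m$ with $n$. The step adds $z_n$ and its restrictions to $\mathcal Z$.

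We perform all possible steps fairly. Every new edge and every new member of $\mathcal Z$ contains the vertex just created. So the members of $\mathcal Z$ remain partial isomorphisms, and:

(†) If $n$ is the most recently created vertex of a member of $\mathcal Z$, that member is a restriction of $z_n$. Every neighbour of $n$ that is older than $n$ occurs in $z_n$.

**Lemma 8.** *If $H_1$ contains a copy of $G$, then the game can be won.*

*Proof.* Write $B_t$ for the bag of a node $t$. A *realization* of a position gives each node $t$ a copy $f_t$ of the induced subgraph $G[B_t]$. The copy lies in $H_0$ if $t$ is white and in $H_1$ if $t$ is black. Adjacent nodes $t,t'$ must have opposite colours, and the pairs $(f_t(v),f_{t'}(v))$, for $v\in B_t\cap B_{t'}$, must form a member of $\mathcal Z$.

By hypothesis, the winning position has a realization. We show that every position $P$ with a realization is reachable. The induction is on the latest created vertex that is used, and then on the number of nodes that use it.

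If no created vertex is used, all black bags are empty. So $P$ refines the initial position.

Otherwise, let $n=f_t(v)$ be the latest vertex used. Let $X$ consist of those $u\in B_t$ such that $f_t(u)$ occurs in $z_n$. This set is small and contains $v$. Let $t_1,\dots,t_j$, with $j\geq0$, be the neighbours of $t$ whose bags contain $v$. By (†):

1. $B_t\cap B_{t_i}\subseteq X$, and on this intersection $f_{t_i}$ gives the $z_n$-partners of the values of $f_t$.
2. Every neighbour of $v$ in $G[B_t]$ lies in $X$.

Form $P^-$ as follows. Remove $v$ from $B_t$. Replace $t_1,\dots,t_j$ by one node $t^*$ with bag $X\cup B_{t_1}\cup\dots\cup B_{t_j}$. This node has the colour opposite to $t$, and it is adjacent to $t$ and to the other neighbours of the $t_i$. By item 2, $P^-$ is a tree decomposition of $G$. The only new intersection of adjacent bags is $X\setminus\{v\}$, so $P^-$ is a position.

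Let $f_{t^*}$ be the union of the $f_{t_i}$ and of the map that sends $u\in X$ to the $z_n$-partner of $f_t(u)$. These maps agree on overlaps by item 1. Since $P$ is a tree decomposition, every edge of $G$ inside the bag of $t^*$ lies inside $X$ or inside one $B_{t_i}$. So $f_{t^*}$ is a copy. The pairs on the tree edge $tt^*$ form a restriction of $z_n$.

Thus $P^-$ has a realization that uses no vertex later than $n$, and uses $n$ at fewer nodes. By induction, $P^-$ is reachable. Now refine $t^*$ into $t_1,\dots,t_j$ and a node with bag $X$ that is adjacent to them and to $t$. Absorbing that node into $t$ gives $P$. ∎

*Proof of Proposition 6.* Let $M=D(H_0)$ and $N=D(H_1)$. By Lemmas 7 and 8, they are models of $\Sigma$, and only $M$ satisfies $q$.

Extend the members of $\mathcal Z$ by the identity on the elements of $C$ outside $K$. These maps are partial isomorphisms, because membership of an atom in $D(H)$ depends only on its image under $\pi$ and on the edges among its vertices. The sorts in a guarded set form a small set. Hence, by fairness, the restrictions of these maps to guarded sets form a guarded bisimulation. ∎

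## 5. Stickiness

For sticky tgds, the game captures plans exactly.

**Theorem 9.** *Given a CQ $q$ and a sticky set $\Sigma$, one can compute a presentation such that $q$ has a plan under $\Sigma$ iff the absorption game on that presentation can be won. The problem $\mathsf{Plan}(\mathbb S)$ is in 2ExpTime, and in PSpace if the arity is bounded.*

Call a presentation *tidy* if the variables outside $K$ occur at mortal positions. For example, $q$ with all its variables is tidy. A tidy presentation is *minimal* if it has the least $|K|$ and, subject to that, the fewest edges in $G$.

**Proposition 10.** *If $\Sigma$ is sticky, every minimal tidy presentation is rigid.*

With Proposition 6, this gives one direction of the characterization. For the other, we need to know when a tuple is guarded. Given a set $A$ of atoms and a set $X$ of elements, let $A[X]$ be the CQ obtained by replacing each *occurrence* of an element outside $X$ by a fresh variable. A valuation of $X\subseteq K$ *satisfies* $p[X]$ if it extends to a homomorphism from $p[X]$.

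**Lemma 11.** *Let $\Sigma$ be sticky and let $S$ be a trace of a presentation $(p,K)$. In every model of $\Sigma$, a valuation of $S$ that satisfies $p[S]$ is a guarded tuple.*

Both statements are proved in the appendix.

### 5.1 From Winning Plays to Plans

**Proposition 12.** *Let $\Sigma$ be sticky. If the game on a presentation $(p,K)$ of $q$ can be won, then $q$ has a plan under $\Sigma$.*

*Proof.* Let $M,N$ be guarded-bisimilar models of $\Sigma$ with $M\models p$. By Lemma 1, it suffices to show that $N\models p$. We use the play to move the homomorphism from $M$ to $N$ piece by piece.

For guarded tuples $\bar a,\bar b$, each taken from $M$ or $N$, write $\bar a\sim\bar b$ if $\bar a\mapsto\bar b$ belongs to a guarded bisimulation between the respective instances. This is an equivalence relation, and it passes to subtuples. If $\bar a\sim\bar b$ and $\bar a\bar a'$ is guarded, then $\bar a\bar a'\sim\bar b\bar b'$ for some $\bar b'$. The empty tuples of $M$ and $N$ are equivalent.

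Call a valuation $f$ of $B\subseteq K$ *good* if:

- (a) $f$ satisfies $p[B]$; and
- (b) for every trace $S$, the restriction of $f$ to $B\cap S$ extends to a valuation of $S$ that satisfies $p[S]$.

Restrictions of good valuations are good. By (b) and Lemma 11, a good valuation of a small set is guarded.

On small sets, $\sim$ preserves goodness. For (a), the atoms of $p[B]$ share no variables outside $B$, so their witnesses can be transferred one at a time. For (b), the extension to $S$ is guarded by Lemma 11. It can therefore be transferred, and the result satisfies $p[S]$ by the argument for (a).

We maintain the following invariant. Each node $t$ has a good valuation $f_t$ of its bag, in $M$ if $t$ is white and in $N$ if $t$ is black. For any two distinct nodes, the restrictions of their valuations to the intersection of their bags are equivalent. Such an intersection is small, since it lies in an intersection of adjacent bags. Initially we use the homomorphism from $p$ to $M$.

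*Refine.* Give each new bag the restriction of the valuation of the old bag that contains it. If the colour changes, the bag is small, and we replace the restriction by an equivalent tuple of the other instance. The invariant follows by transitivity.

*Absorb.* Let $t'$, with small bag $B'$, be absorbed into $t$, with bag $B$. In the instance of $t$, choose $f'\sim f_{t'}$ that agrees with $f_t$ on $B\cap B'$. Give the new node the valuation $f_t\cup f'$.

The tree edge $tt'$ divides $K$ into two sides $L\supseteq B$ and $L'\supseteq B'$, with $L\cap L'=B\cap B'$. The $K$-variables of any atom of $p$ form a clique of $G$, so they lie on one side. This gives (a). For (b), use the extension provided by $f_t$ on $S\cap L$, and the one provided by $f'$ on $S\cap L'$. They agree on the overlap, and each atom is satisfied by one of them. Finally, any other bag meets $B\cup B'$ inside $B$ or inside $B'$, so the equivalences persist.

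At the end of the play we have a valuation of $K$ in $N$ that satisfies $p[K]$. Up to renaming, $p[K]$ is $p$. ∎

### 5.2 The Decision Procedure

It remains to prove the algorithmic part of Theorem 9. Containment under sticky tgds is in ExpTime, and in NP for bounded arity; see [7, Section 2] and [9].

Let $q$ have $n$ variables, and let the schema have $s$ predicates of arity at most $r$. A minimal tidy presentation has $|K|\le n$. After removing atoms that differ from another only in the names of variables outside $K$, it has at most $s(n+1)^r$ atoms. So we can find one by enumeration and containment tests. A set $X\subseteq K$ is small iff $p$, with $X$ free, entails some atomic query that contains $X$. This is again decided by containment tests.

It suffices to consider positions with at most $n+2$ nodes. Consecutive refinements compose to a single one. Before an absorption, root the tree at the edge to be contracted. Repeatedly merge into its parent any other node whose bag is contained in the parent's bag. This is a refinement, and it leaves at most $n+2$ nodes. The removed bags are small, so a refinement after the absorption restores them.

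The game is thus a reachability problem on positions of polynomial size. The whole procedure takes doubly exponential time, and polynomial space when $r$ is bounded. This completes the proof of Theorem 9.

## 6. Non-Recursiveness

### 6.1 Undecidability

A sticky tgd keeps its join variables in the head, where guarded logic can inspect them. A non-recursive tgd can test for a cycle and then forget it. This is enough for undecidability.

**Theorem 13.** *$\mathsf{Plan}(\mathbb{NR})$ is undecidable, even for the fixed query $q_5$ and predicates of arity at most three. The same holds for equivalence over finite databases.*

*Proof.* Consider deterministic two-counter machines started with empty counters. Those that halt and accept are recursively inseparable from those that halt and reject. From a machine we construct a set $\Sigma\in\mathbb{NR}$. If the machine accepts, $q_5$ will have a plan. If it rejects, two finite bisimilar models of $\Sigma$ will disagree on $q_5$.

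**A Datalog program.** We first encode the machine by a program $\Pi$ over a directed graph $(V,\mathit{Succ})$. The fact $Q_s(o,x,y)$ describes state $s$, with counter values measured from the origin $o$. The initial rule is $V(o)\to Q_{s_0}(o,o,o)$. An increment of the first counter that leads from $s$ to $s'$ gives
$$Q_s(o,x,y),\mathit{Succ}(x,x')\to Q_{s'}(o,x',y),\qquad Q_s(o,x,y),\mathit{Succ}(x,x')\to \mathit{Up}(o,x,x').$$
An instruction that goes to $s'$ on zero, and otherwise decrements and goes to $s''$, gives
$$Q_s(o,o,y)\to Q_{s'}(o,o,y),\qquad Q_s(o,x,y),\mathit{Up}(o,x',x)\to Q_{s''}(o,x',y).$$
The second counter is treated symmetrically.

If the machine accepts, $\Pi$ derives a $Q_{\rm acc}$-fact on a long enough directed path. If it rejects, take a directed cycle whose length exceeds every counter value by at least three. On this cycle the derived $Q$-facts are exactly the rotations of the configurations of the run, so no $Q_{\rm acc}$-fact is derived.

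**The tgds.** Let $A,B,I_1,I_2,I_3$ be new binary predicates. Write $\triangle_A(w)$ for $A(w,a),A(a,b),A(b,w)$, with fresh $a,b$ at each use, and similarly $\triangle_B(w)$. For each derived predicate $R$ of $\Pi$, take a unary predicate $L_R$ and put
$$\mathit{cell}_R(w,\bar x)\ =\ L_R(w),\,I_1(w,x_1),\,I_2(w,x_2),\,I_3(w,x_3),\,\triangle_A(w).$$
A cell that lies on a $B$-triangle represents the fact $R(\bar x)$.

The set $\Sigma$ consists of the following tgds. Variables that occur only in a head are existential, and the atoms of $q_5$ use variables of their own.

1. $q_5\to V(x),V(y),V(z),\mathit{Succ}(x,y),\mathit{Succ}(y,z),\mathit{Succ}(z,x)$.
2. $V(x_1),V(x_2),V(x_3)\to\mathit{cell}_R(w,\bar x)$, for each $R$.
3. $q_5,L_R(w)\to\triangle_B(w)$, for each $R$.
4. $\phi^*,\mathit{cell}_R(w,\bar x)\to\mathit{Req}(w)$, for each rule $\phi\to R(\bar x)$ of $\Pi$. Here $\phi^*$ replaces each derived atom $R'(\bar y)$ of $\phi$ by $\mathit{cell}_{R'}(w',\bar y),\triangle_B(w')$, with a fresh $w'$.
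5. $\mathit{Req}(w),B(w,a),B(a,b),B(b,w)\to\mathit{Show}(w,a,b)$.
6. $\mathit{cell}_{Q_{\rm acc}}(w,\bar u),\triangle_B(w),\phi\to\alpha$, for each tgd $\phi\to\alpha$ of $\Sigma_5$.

This set is non-recursive, with levels
$$\{P_i,E\}<\{V,\mathit{Succ}\}<\{L_R,I_j,A\}<\{B\}<\{\mathit{Req}\}<\{\mathit{Show},\mathit{Prod}_{ijl}\}.$$
The recursion that is missing from $\Sigma$ will be supplied by the plan.

**The machine accepts.** Let $\theta$ be the acyclic CQ that describes a path on which $\Pi$ derives a $Q_{\rm acc}$-fact. Let
$$\gamma=\bigwedge_R\forall w\,\Big(L_R(w)\wedge\mathit{Req}(w)\to\exists ab\,\big(\mathit{Show}(w,a,b)\wedge B(w,a)\wedge B(a,b)\wedge B(b,w)\big)\Big).$$
We claim that the GF sentence $\theta\wedge\gamma\wedge\varphi_5$ is a plan for $q_5$.

In a model of $\Sigma$, the query $q_5$ implies $\theta$ by rule 1, and $\gamma$ by rules 3 and 5. Now take any model of $\Sigma$, $\theta$ and $\gamma$. By induction on derivations, every fact that $\Pi$ derives on the path is represented on the image of the path. Indeed, rule 2 supplies the cell, rule 4 puts it in $\mathit{Req}$, and $\gamma$ supplies the $B$-triangle. By rule 6, the model satisfies $\Sigma_5$. So $\varphi_5$ and $q_5$ agree on it, which proves the claim.

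**The machine rejects.** A *block* for $R(\bar x)$ is a fresh copy of $\mathbb Z_6\times\mathbb Z_6$ in which every element $w$ satisfies $L_R(w)$ and $I_j(w,x_j)$ for $j=1,2,3$. Its $A$-edges add $1$ or $2$ to the first coordinate, and its $B$-edges add $1$ or $2$ to the second. Each of the two choices is fixed for the block. Adding $2$ produces triangles, and adding $1$ produces hexagons. A block is:

- *genuine* if its $A$-edges form triangles, and *fake* otherwise;
- *on* if its $B$-edges form triangles, and *off* otherwise;
- *shown* if it is on, all its elements are in $\mathit{Req}$, and all its $B$-triangles are in $\mathit{Show}$.

A block that is not shown has no $\mathit{Req}$- or $\mathit{Show}$-atoms.

Let $M$ consist of $M_5$, a disjoint directed triangle $(V,\mathit{Succ})$, and two blocks for each $R$ and each $\bar x\in V^3$. One block is genuine and shown. The other is fake, on, and not shown. Then $M$ satisfies $q_5$ and rules 1–6. For rule 4, note that every cell lies in a shown block.

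Let $N$ consist of $N_5$ from Lemma 4, a disjoint copy of the long cycle, and three blocks for each $R$ and each $\bar x\in V^3$. The first is genuine. It is shown if $\Pi$ derives $R(\bar x)$ on the cycle, and off otherwise. The other two are fake, one shown and one off.

Then $N\not\models q_5$, so rules 1 and 3 hold vacuously. Rules 2 and 5 hold by construction. The represented facts are exactly the derived ones, so rule 4 holds and rule 6 is vacuous.

It remains to show that $M$ and $N$ are bisimilar. On $M_5$ and $N_5$ we use Lemma 4. On the rest, let the *kind* of a block element record $R$, the equalities among $x_1,x_2,x_3$, and whether the block is shown. Take all partial isomorphisms between guarded sets that preserve kinds.

The maximal guarded sets are the $\mathit{Succ}$-edges, the pairs $\{w,x_j\}$, the $A$-edges, the $B$-edges of blocks that are not shown, and the $B$-triangles of shown blocks. In both instances:

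- every element of $V$ has a predecessor and a successor, and occurs at every position of a block of every kind;
- every block element has an incoming and an outgoing edge for each of $A$ and $B$;
- every $B$-edge of a shown block lies in a shown triangle; and
- $\mathit{Succ}$, $A$ and $B$ have no loops or cycles of length two, and no pair carries both an $A$-edge and a $B$-edge.

These facts give all the required extensions in both directions. ∎

### 6.2 Bounded Arity

**Theorem 14.** *Let $\Sigma$ be non-recursive or sticky, over a schema of arity at most $r$. If $q$ has a plan under $\Sigma$, then $q$ is equivalent under $\Sigma$ to a CQ of treewidth less than $r$. In particular, for $r\le2$, it has a plan iff it is semantically acyclic.*

*Proof.* We first show that non-recursive sets also admit rigid presentations. Associate with each CQ the vector that counts its atoms on each level, highest level first. Choose $p\equiv_\Sigma q$ with the lexicographically least vector, and let $K$ contain all its variables. Every finite subset of $C$ that entails $p$ is equivalent to $q$.

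Let $h$ be a match of $p$, and suppose that $h(p)\not\subseteq p$. Take the last chase step at which an atom of $h(p)$ first appears. Replace the atoms of $h(p)$ that first appear at this step by the instantiated body. The nulls of the step occur only in the removed atoms, so the result still entails $p$. Its vector is smaller, a contradiction. Hence $h(p)\subseteq p$, and by minimality $h$ is an automorphism.

No chase step produces an atom of $p$, since replacing that atom by the body would again decrease the vector. So the atoms of $p$ have only their initial annotations, and $(p,K)$ is rigid.

Now take a rigid presentation, in either case. Small sets have at most $r$ elements. Suppose that $G$ has treewidth at least $r$. By [19], it has a bramble all of whose covers have more than $r$ vertices. Every tree decomposition has a bag that covers the bramble, and a set that separates two covers is itself a cover [11, Chapter 12].

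So each position has exactly one node whose bag is a cover, and that bag is not small. After a refinement, the new covering bag lies in the old one and keeps its colour. After an absorption, it contains the old one and keeps its colour. It is therefore always white, and the game cannot be won. This contradicts Proposition 6.

Thus $G$ has a tree decomposition with bags of size at most $r$. Attaching one leaf for each atom gives such a decomposition of $p$. ∎

## 7. Further Advancements

### 7.1 Unions of Conjunctive Queries

Let $\Sigma$ be sticky, and let $Q$ be a union of CQs in which no disjunct entails another. This can be arranged effectively. Then $Q$ has a plan iff each disjunct has one.

Indeed, if a disjunct $q$ has no plan, then Propositions 6, 10 and 12 give bisimilar models $M\models q$ and $N\not\models q$ with $N\to\mathit{chase}(q,\Sigma)$. No other disjunct holds in $N$, since $q$ would entail it. So the problem remains decidable for unions.

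### 7.2 Stickiness by Marking

In the definition of [9], some body variables are *marked*, and each marked variable occurs once in its body. Call a set of positions of $R$ *markable* if some body atom with predicate $R$ has marked variables at all of them. The marking ensures that each unmarked body variable occurs in every head atom, on a set of positions that is not markable. We reduce this setting to ours.

For each predicate $R$ and each partition $\varepsilon$ of its positions, introduce a predicate $R_\varepsilon$ with one position for each class. Declare this position immortal if the class is not markable. To *specialize* a conjunction, choose a partition for each atom, unify variables accordingly, and rewrite the atoms with the new predicates.

Let $Q$ be the union of the specializations of $q$. Obtain $\Sigma^=$ by specializing each body in all ways, and writing each head atom with the partition given by its original repetitions of variables.

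If only marked variables are unified into a variable, that variable occurs once in the new body, at a mortal position. Every other body variable occurs at an immortal position of each head atom. So $\Sigma^=$ is sticky in our sense.

A model of $\Sigma$ yields a model of $\Sigma^=$ by defining $R_\varepsilon$ as the corresponding selection of $R$. A model of $\Sigma^=$ yields a model of $\Sigma$ by defining $R$ as the union of the expanded relations $R_\varepsilon$. Both translations preserve guarded bisimilarity, and under both, $q$ holds iff $Q$ does.

By Lemma 1, $q$ has a plan under $\Sigma$ iff $Q$ has one under $\Sigma^=$, and the latter is decidable by Section 7.1. Theorem 14 transfers too. Translating back preserves treewidth, and a CQ that is equivalent to a union is equivalent to one of its disjuncts.

### 7.3 Rewriting over Views

Consider views $W(\bar x)$ defined by projection-free CQs $\phi(\bar x)$ over the base relations. The tgds $\phi\to W(\bar x)$ are sticky, with the view positions immortal. A plan under these tgds is a GF rewriting over the base relations and the views. Conversely, such a rewriting becomes a plan when $W(\bar x)$ is replaced by $W(\bar x)\wedge\phi(\bar x)$.

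Theorem 9 therefore decides whether such a rewriting exists, over finite and infinite instances. This is the tree projection problem [15] with difference allowed. Taking as views all products of at most $k$ relations, we can decide whether a CQ is expressible in the $k$-guarded first-order logic of [14].

## 8. Conclusions

Semantic acyclicity accounts for all semijoin plans under guarded tgds, but not under sticky or non-recursive ones. Under sticky tgds, the queries with plans are described by the absorption game and can be recognized. Under non-recursive tgds they cannot be recognized. We leave three problems open: (i) the exact complexity of $\mathsf{Plan}(\mathbb S)$; (ii) whether the game also characterizes plans under sticky tgds that are correct on finite databases only; and (iii) the case of equality-generating dependencies.

## Appendix

### Proof of Theorem 5

Let $d=12k^2$. The graph $G$ has a vertex $y_i$ for each $i\in\{0,1\}^d$. For each edge $ij$ of the $d$-dimensional cube, it has a path $y_i,u_{ij},u_{ji},y_j$. Let $U_i$ be the set of all $u_{ij}$ with first index $i$.

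For a binary word $w$ of length at most $d$, let $V_w$ be the union of the sets $\{y_i\}\cup U_i$ over all $i$ with prefix $w$. Let $N_w$ be the set of vertices outside $V_w$ that have a neighbour in it. The family $\mathcal F$ consists of the sets
$$N_{w0}\cup N_{w1}\ \ (|w|<d),\qquad N_i\cup\{y_i\},\qquad\{y_i,u_{ij},u_{ji}\}.$$
A vertex of the cube outside a subcube has at most one neighbour in that subcube. Therefore:

(‡) Each member of $\mathcal F$ contains at most one vertex $y_i$, and at most one vertex from each $U_i$.

**The plan.** Let $f_w$ be the formula with free variables $N_w$ that existentially quantifies $V_w$ and asserts all edges with an endpoint in $V_w$. We give $\mathcal F$-bounded forms of these formulas, by induction from longer words to shorter ones.

For $|w|=d$, quantify $y_w$ first, and then each $u_{wj}$ in a separate conjunct.

For $|w|<d$, let $\bar a=N_{w1}\cap V_{w0}$ and $\bar b=N_{w0}\cap V_{w1}$, and let $\mu$ assert the edges between them. Let $Y$ assert the remaining edges that meet $V_{w0}$, with $V_{w0}\setminus\bar a$ quantified. Define $Z$ symmetrically. Then
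$$f_w\equiv\exists\bar a\bar b\,(Y\wedge\mu\wedge Z),\qquad f_{w0}\equiv\exists\bar a\,(Y\wedge\mu),\qquad f_{w1}\equiv\exists\bar b\,(\mu\wedge Z).$$
By (1),
$$f_w\equiv\exists\bar a\,\big(f_{w1}\wedge\forall\bar b\,(\mu\to f_{w0})\big).$$
Both new quantifiers are bounded by $N_{w0}\cup N_{w1}$. For the empty word we obtain $q_G$, so $q_G$ has a plan under $\Sigma_{\mathcal F}$.

**The lower bound.** Suppose that $p\equiv_{\Sigma_{\mathcal F}}q_G$ has generalized hypertree width at most $k$. The chase is finite and adds only product atoms. So there are homomorphisms $g:q_G\to p$ and $h:p\to\mathit{chase}(q_G,\Sigma_{\mathcal F})$, even if equivalence holds only over finite databases. The unary atoms force $hg$ to be the identity. Taking preimages of bags under $g$ gives a tree decomposition of $G$ in which each bag is covered by $k$ members of $\mathcal F$.

Root this decomposition. Let $T(x)$ be the subtree of nodes whose bags contain $x$, and let $t_i$ be the top node of $T(y_i)$. Call the nodes $t_i$ *special*. For a special node $t$, let $A_t$ be the union of its bag and the bag of its nearest special proper ancestor, if there is one.

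We claim that for each cube edge $ij$, some $A_t$ contains one of the pairs $\{y_i,y_j\}$, $\{y_i,u_{ij}\}$, $\{y_j,u_{ji}\}$.

If $T(y_i)$ and $T(y_j)$ meet, the lower of $t_i,t_j$ contains both vertices. Otherwise we may assume, by symmetry, that $T(y_i)$ is disjoint from the subtree rooted at $t_j$. If $t_j\in T(u_{ji})$, we are done. If not, $T(u_{ji})$ lies strictly below $t_j$. Since $T(u_{ij})$ meets both $T(u_{ji})$ and $T(y_i)$, it contains the path from $t_j$ to the nearest node $t'$ of $T(y_i)$.

If $t'=t_i$, its bag contains $y_i$ and $u_{ij}$. Otherwise the path enters $t'$ from below. Let $t$ be the last special node on the path before $t'$. Its bag contains $u_{ij}$. Its nearest special proper ancestor lies between $t'$ and $t_i$, inclusive, and so contains $y_i$. This proves the claim.

By (‡), each $A_t$ contains at most $\binom{2k}{2}+(2k)^2<6k^2$ such pairs, and each pair determines its cube edge. There are at most $2^d$ special nodes. Hence $d\,2^{d-1}<6k^2\,2^d$, which contradicts $d=12k^2$. ∎

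### Proofs of Proposition 10 and Lemma 11

Throughout, $\Sigma$ is sticky and $(p,K)$ is a presentation. Both proofs use the following form of backward rewriting for sticky tgds (compare [9]).

**Lemma 15.** *Let $A\subseteq C$ be finite, and let $X$ contain every element that occurs at an immortal position in $A$. Then there is $A'\subseteq p$, whose immortal positions also hold only elements of $X$, such that $A'[X]$ entails $A[X]$. The entailment holds with the variables of $p$ that lie in $X$ and occur in $A$ treated as free.*

*Proof.* Suppose that $A\not\subseteq p$. Take the last chase step at which an atom of $A$ first appears. Obtain $A_1$ by replacing the atoms of $A$ that first appear at this step by the instantiated body.

A body variable that is repeated, or occurs at an immortal position, occurs at an immortal position of a removed atom. So its value is in $X$. Hence $A_1$ satisfies the hypothesis of the lemma, and the body variables with values outside $X$ occur only once.

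It follows that the body maps into $A_1[X]$, with each variable whose value is in $X$ sent to that value. Firing the tgd there supplies the removed atoms of $A[X]$. The nulls of the step occur in no other atom of $A$, so they can be sent to the new witnesses. All other elements of $X$ that occur in $A$ stay fixed. Thus $A_1[X]$ entails $A[X]$, and we conclude by induction on the step. ∎

*Proof of Lemma 11.* Let $S$ be the trace of $\beta\in C$. Apply Lemma 15 with $A=\{\beta\}$ and with $X$ the set of elements of $\beta$. Then $p[X]$ entails $\beta$, with $S$ free. The variables outside $K$ occur once in $p$, so $p[X]$ is $p[S]$ up to renaming. ∎

*Proof of Proposition 10.* Let $(p,K)$ be a minimal tidy presentation, and let $h$ be a match of $p$ in the annotated chase.

**The match permutes $K$.** Apply Lemma 15 to $A=h(p)$ and $X=h(K)$. Tidiness gives its hypothesis, and also $p\to A[X]$. So $A'[X]$ entails $p$. Since it maps to $p$, it is equivalent to $q$.

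Every variable of $A'[X]$ outside $X\cap K$ is either fresh or a variable of $p$ outside $K$. In both cases it occurs once, at a mortal position. We thus have a tidy presentation whose distinguished variables lie in $X\cap K$. By minimality, $K\subseteq h(K)$.

**Every edge is the image of a linked pair.** Call a set $J$ of positions of an atom $\beta$ *admissible* if it contains all immortal positions and holds only elements of $K$. Let $\beta|J$ result from putting fresh variables at the other positions.

*Claim.* Let $\beta$ be an annotated atom of the chase, and let $J$ be admissible. With the elements of $K$ free, $\beta|J$ is entailed by a conjunction of atoms $\alpha|J'$, where $\alpha\in p$ and $J'$ is admissible. Moreover, any two distinct elements of $K$ in one $\alpha|J'$ occupy a linked pair of positions of $\beta$ within $J$.

We argue by induction on the step that produced $\beta$. For an initial atom, take $\beta|J$ itself. Otherwise, let $W$ be the set of variables of the tgd at the positions $J$ of the head atom. Their values lie in $K$, so they are body variables. By stickiness, every other body variable occurs once, at a mortal position.

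For each instantiated body atom $\beta_i$, the set $J_i$ of positions holding variables of $W$ is therefore admissible, and the atoms $\beta_i|J_i$ together entail $\beta|J$. A linked pair within $J_i$ holds linked variables of $W$. If their values are distinct, they occupy a linked pair within $J$. Applying the induction hypothesis to each $\beta_i|J_i$ proves the claim.

Now apply the claim to $h(\alpha)$ for each $\alpha\in p$, with the annotation chosen by the match and with $J$ the positions of the $K$-variables of $\alpha$. Since $h$ permutes $K$, the atoms $h(\alpha)|J$ form a renamed copy of $p$. So the conjunction $p'$ of all the atoms obtained entails $p$. It also maps to $p$.

Hence $p'$, with the variables of $K$ that occur in it, is a tidy presentation. Its graph is a subgraph of $G$, and each of its edges is the image under $h$ of a linked pair of variables from $K$. By minimality, this subgraph is all of $G$. ∎
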